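\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Barr}{Bar}
\DeclareMathOperator{\sign}{sign}

\title{Loss Barriers in Deep Narrow ResNets Decay\\ Exactly as the Inverse Square of the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear residual networks (ResNets) with near-identity blocks have a benign loss landscape, and Hardt and Ma conjectured that this extends to ReLU blocks. Known guarantees against spurious valleys, however, rely on width, and they do not say what depth achieves on its own. We answer this question with matching bounds. At fixed width, from every depth-$L$ ReLU ResNet with bounded total weight norm and contractive residual branches, there is a path to a global minimum along which the square loss rises by $O(L^{-2})$. This rate is optimal. We construct a single dataset, of size linear in the width, on which every even depth has a spurious valley with barrier $\Omega(L^{-2})$, blocks of size $O(1/L)$, and loss bounded away from zero. The conjecture therefore fails however many parameters are added through depth, but only by a second-order amount. The lower bound comes from making the data penalize the sum of squared step sizes, which forces the network to spread its computation evenly over all of its blocks.
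\end{abstract}

\section{Introduction}

In 2016, Hardt and Ma \cite{hardt} proved that every critical point of a deep linear ResNet is a global minimum, provided that its residual branches have norm below one. They also showed that branches of norm $O(1/L)$ suffice at depth $L$, and they closed by conjecturing an analogous landscape result for branches of the form $x\mapsto U\sigma(Wx+b)$, with $\sigma$ the ReLU.

Read literally, the analogue fails for a trivial reason: a neuron whose weights are all zero receives no gradient. The substantive question concerns \emph{spurious valleys}, from which no continuous path reaches a global minimum without raising the loss. The smallest rise that is needed is called the barrier. Similar barriers quantify mode connectivity \cite{draxler,garipov}. Their dependence on the width has been studied at length. They shrink as a two-layer network widens \cite{freeman}, and they vanish once a layer has about as many neurons as there are samples \cite{venturi,nguyen19,nguyen21}. ResNets, however, can be overparameterized through depth while every block stays narrow. In that regime, the number of parameters may exceed the number of samples by any factor, and yet these theorems do not apply.

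We determine how barriers depend on the depth. Our starting point is an observation that S\'uken\'ik, Lampert and Mondelli \cite{sukenik} use to study neural collapse: a residual update split into $L$ equal parts keeps its effect, while its weight decay cost drops to order $1/L$. We apply it to a problem that has \emph{no} regularizer. The error of treating consecutive blocks as if they acted in parallel is itself quadratic in the step sizes, and suitable labels turn this error into a penalty that acts like weight decay. We obtain the following results.

\begin{itemize}
\item On any $N$ distinct inputs and at any width $m$, barriers around ResNets with bounded total norm and contractive branches are $O(L^{-2})$ (Theorem~\ref{thm:upper}). The residual stream only needs dimension $d\ge 3$.
\item Whenever $3\le d\le m\le N/160$, there is one dataset on which every even depth has a spurious valley with barrier $\Omega(L^{-2})$ (Theorem~\ref{thm:lower}). It surrounds a local minimum with blocks of size $O(1/L)$ and excess loss $\Omega(1)$. This refutes the valley form of the conjecture of Hardt and Ma, including for their square blocks.
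\item For two interpolating networks in the same class, the worst-case loss that a connecting path must reach is $\Theta(L^{-4})$, even if neurons may be permuted (Corollary~\ref{cor:modes}).
\end{itemize}

The two bounds measure the same quantity. A deep ResNet can leave any valley once it has emptied a few consecutive blocks. Emptying them means handing their work to other blocks, and this perturbs the output by the local error of an Euler step, which is $L^{-2}$. The upper bound shows that nothing more has to be paid, and the lower bound shows that this cost cannot always be avoided.

\section{Related work}

\textbf{Landscapes of ResNets.} Following \cite{hardt}, several works compare local minima of nonlinear ResNets with the best linear predictor \cite{shamir,kawaguchi,yunres}. Global optimality has been obtained when each block ranges over a function space \cite{bartlett} and in a mean-field limit of infinite depth \cite{lu}. These results do not bound the barriers of a finite network. Splitting a map into many small residual steps appears in \cite{hardt,bartlett}, and its effect on weight decay is exploited in \cite{boix,sukenik}. Adjusting samples one at a time, as we do in Lemma~\ref{lem:bank}, is the method of \cite{ruiz,sukenik}.

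\textbf{Valleys and barriers.} Width $N$ removes spurious valleys from two-layer networks \cite{venturi}. A first layer of width $N+1$ connects all sublevel sets of deep pyramidal networks, and this is tight for two layers \cite{nguyen19,nguyen21}. Rates of decay in the width are known for shallow networks \cite{freeman,baturin} and for solutions found by SGD in the mean-field regime \cite{shevchenko}. Closest to our upper bound are \cite{kuditipudi,nbm}, which connect solutions that tolerate the removal of neurons. We borrow their device of moving weights through unused neurons, as well as the use of linear dependence to create such neurons \cite{venturi,nguyen19}. Here whole blocks are emptied, and the cost is bounded for every network in the class. Lifting a prescribed motion of the outputs to a path of weights is a discrete counterpart of homotopy lifting for control systems \cite{boarotto}.

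\textbf{Bad minima.} The spurious local minima of \cite{yunsmall,he} are built from networks that act affinely on the data, and those works do not bound a barrier from below. Genuine valleys are known for two-layer networks \cite{safran,venturi}. Two earlier observations inform our construction: minima of ReLU networks can be sharp when samples sit on kinks \cite{laurent}, and a few multi-affine equations can fix a sum of squares of arbitrarily many variables \cite{basu}. To our knowledge, no earlier work gives matching upper and lower bounds on barriers as a function of the depth.

\section{Preliminaries}

\paragraph{Notation.} The data are distinct inputs $x_1,\dots,x_N\in\R^{d_0}$ and a label vector $y\in\R^N$. We write $\sigma(t)=\max(t,0)$. Unless specified, $\norm{\cdot}$ is the Euclidean or Frobenius norm. An affine function on $\R^d$ is identified with its coefficient vector in $\R^{d+1}$.

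\paragraph{ResNets.} We use the blocks of \cite{hardt}, with a trainable embedding and readout.

\begin{definition}
The ResNet with depth $L$, stream dimension $d$ and width $m$ computes
\[
x^0=Ex+b_0,\qquad x^l=x^{l-1}+\sum_{j=1}^m u_{lj}\,\sigma(w_{lj}^Tx^{l-1}+b_{lj}),\qquad f_\theta(x)=r^Tx^L+r_0,
\]
where $l\in\{1,\dots,L\}$, $x^l\in\R^d$, and $\theta$ collects all the parameters. Its vector of predictions is $f_\theta(X)\in\R^N$, and its loss is $\loss(\theta)=\norm{f_\theta(X)-y}^2$. A neuron is \emph{idle} if $u_{lj}=0$, and a block is idle if all its neurons are.
\end{definition}

\begin{definition}
The \emph{size} of block $l$ is $\kappa_l=\sum_{j}\norm{u_{lj}}\norm{(w_{lj},b_{lj})}$. For $B>0$, the class $\Theta_L(B)$ consists of the parameters with
\[
\norm{E}_{\rm op},\ \norm{b_0},\ \norm{r},\ |r_0|\le B,\qquad \sum_{l=1}^L\kappa_l\le B,\qquad \max_l\kappa_l<1.
\]
\end{definition}

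\begin{remark}
The size of a block bounds the Lipschitz constant of its branch, and it is at most half the sum of its squared weights. Hence the second condition follows from a bound on the weight decay cost, and the third mirrors the hypothesis of \cite{hardt}. Both hold if $\kappa_l\le B/L$ for all $l$ and $L>B$.
\end{remark}

\paragraph{Barriers.} Paths are continuous and may use the whole parameter space.

\begin{definition}
The \emph{barrier} at $\theta$ is $\Barr(\theta)=\inf\max_{t\in[0,1]}\loss(\theta_t)-\loss(\theta)$, where the infimum is over paths from $\theta_0=\theta$ to a global minimizer $\theta_1$. We say that $\theta$ lies in a \emph{spurious valley} if $\Barr(\theta)>0$.
\end{definition}

\section{Main results}

\subsection{Two tools: splitting a step and steering the samples}

The first lemma, which drives the lower bound, refines the scalar example $(1+a/L)^L$ of \cite{sukenik} to unequal steps.

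\begin{lemma}\label{lem:split}
Let $0<a\le 1/28$, $h=a/T$, $s_1,\dots,s_T\in[0,2h]$ and $|\beta|\le 7$. Put
\[
\Delta=\sum_n s_n-a,\qquad Q=\sum_n s_n^2,\qquad V=\sum_n(s_n-h)^2.
\]
Then $Q=ah+2h\Delta+V$ and, with an absolute implied constant,
\[
\frac{\exp(-\beta a)\prod_n(1+\beta s_n)-1}{\beta}=\Delta-\frac{\beta}{2}Q+O(\Delta^2+ah^2).
\]
For $\beta=0$, the left-hand side is read as $\Delta$.
\end{lemma}
\begin{proof}
For the identity, expand $s_n=h+(s_n-h)$. Since $|\beta s_n|\le 1/2$, the logarithm of $\exp(-\beta a)\prod_n(1+\beta s_n)$ equals $\beta(\Delta-\beta Q/2+O(ah^2))$. Now exponentiate, using $|\Delta|\le a$ and $Q\le 4ah$.
\end{proof}

Thus, samples with different slopes $\beta$ reveal both the total step and the weight decay cost $Q$. For a given total step, $Q$ is smallest when the steps are equal, and removing a step raises it by at least $h^2$.

The second lemma drives the upper bound. Throughout, $q_0=\lceil 2N/m\rceil$.

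\begin{lemma}\label{lem:bank}
Let $z_1(t),\dots,z_N(t)\in\R^d$, $u(t)\in\R^d\setminus\{0\}$ and $\psi(t)\in\R^N$ be continuous on $[0,1]$. Assume that $z_i(t)-z_j(t)\notin\R u(t)$ for all $t$ and $i\ne j$. Then there is a path of weights for $q_0$ consecutive blocks which, at time $t$, map each $z_i(t)$ to $z_i(t)+\psi_i(t)u(t)$. These blocks are idle whenever $\psi(t)=0$.
\end{lemma}
\begin{proof}
Let $\Pi_t$ be the orthogonal projection onto $u(t)^\perp$. We use neurons of the form $x\mapsto v\,u(t)\,\sigma(w^T\Pi_tx+b)$ with $v\in\R$. They leave $\Pi_tx$ unchanged, so their contributions add up regardless of the block they are in.

For fixed $t$, choose $w$ such that the numbers $w^T\Pi_tz_i(t)$ are distinct, and put one threshold just below each of them. These $N$ neurons have a triangular, invertible feature matrix, which stays invertible at nearby times. By compactness, for large $J$ there are families $\mathcal N_0,\dots,\mathcal N_J$ of $N$ pairs $(w,b)$ such that $\mathcal N_j$ has an invertible feature matrix whenever $|t-j/J|\le 1/J$.

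Take a continuous partition of unity $(\vartheta_j)$ with $\vartheta_j$ supported on $|t-j/J|\le 2/(3J)$. Let the coefficients $v$ of $\mathcal N_j$ be the unique ones that fit $\vartheta_j(t)\psi(t)$. The supports of $\vartheta_j$ and $\vartheta_{j+2}$ are separated by a gap, during which idle neurons can be rewired from $\mathcal N_j$ to $\mathcal N_{j+2}$. Hence $2N$ neurons suffice.
\end{proof}

\subsection{Barriers vanish at least quadratically with the depth}

\begin{theorem}\label{thm:upper}
Let $d\ge3$, $m\ge1$ and $L\ge 6dq_0$. Put $R=1+B+B\max_i\norm{x_i}$ and
\[
\delta_L=33\,R\,B^3\exp(B)\left(\frac{d\,\lceil 2N/m\rceil}{L}\right)^2 .
\]
\begin{enumerate}
\item[(i)] Every $\theta\in\Theta_L(B)$ is joined to a network with zero loss by a path whose predictions stay within $\ell_\infty$ distance $\delta_L$ of the segment $[f_\theta(X),y]$.
\item[(ii)] Any $\theta,\theta'\in\Theta_L(B)$ are joined by a path whose predictions stay within $\ell_\infty$ distance $\delta_L$ of the segment $[f_\theta(X),f_{\theta'}(X)]$.
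\end{enumerate}
\end{theorem}

The bound $\delta_L$ does not depend on the labels or on how close the inputs are to each other. Since part (ii) controls the predictions, it applies to every convex Lipschitz loss as well. The full proof is in Appendix~\ref{app:upper}.

\textit{Proof sketch.} Some window of $2dq_0$ consecutive blocks has total size $O(1/L)$. Up to an error $O(L^{-2})$, its neurons act in parallel. Carath\'eodory's theorem then moves their work to at most $dN+1$ of them, which empties half of the window. This is the only step that has a cost.

The emptied blocks can steer the samples by Lemma~\ref{lem:bank}. As all later blocks are invertible, we use this freedom to compensate while the last $q_0$ blocks are switched off. Those blocks can in turn produce any change of the predictions, so the rest of the network may be deformed freely, as long as the samples stay separated. For $d\ge3$, separation fails only in codimension at least two. \qed

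\subsection{The quadratic rate is attained by near-identity networks on a fixed dataset}

\begin{theorem}\label{thm:lower}
Let $3\le d\le m$, $N\ge160m$, $d_0=d$ and $\varepsilon\in(0,1)$. There are a dataset of $N$ samples and a constant $c_*>0$ such that the following holds for every even $L$, and for every $L$ if $m\ge 2d$. There are a closed set $\cV_L$ of parameters and a point $\theta_L^*$ in its interior such that:
\begin{enumerate}
\item[(i)] $\theta^*_L\in\Theta_L(2)$, and all its blocks have size at most $\varepsilon/L$;
\item[(ii)] $\loss(\theta)\ge\loss(\theta_L^*)\ge c_*$ for all $\theta\in\cV_L$;
\item[(iii)] $\loss(\theta)\ge\loss(\theta_L^*)+c_*L^{-2}$ for all $\theta$ on the boundary of $\cV_L$;
\item[(iv)] no network in $\cV_L$ has an idle neuron.
\end{enumerate}
\end{theorem}

The dataset does not change with $L$, so the number of parameters per sample tends to infinity. Still, any continuous descent method started close enough to $\theta_L^*$ keeps a loss of at least $c_*$. The full proof is in Appendix~\ref{app:lower}.

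\textit{Proof sketch.} Let $e$ be the last coordinate vector and $g$ a suitable combination of ReLU neurons. We confine the network to the vicinity of the family $x\mapsto x+s_ng(x)e$, $n=1,\dots,T$, where each step occupies one or two blocks.

First, we fix the positions of the kinks. The second difference of the network along three equally spaced collinear inputs vanishes as long as no kink separates them. If a kink enters, the second difference takes a known sign. We label such triples so that the loss penalizes this sign. Two triples with a common endpoint then hold a kink at that endpoint, in every step at once.

Second, we tie the outgoing weights together. We put many such endpoints on the same kink, so that each step has to leave them coplanar. They are chosen so that multiples of $g(x)e$ are the only updates that do so.

Finally, only the step sizes remain free. Four more samples read off $Q=\sum_ns_n^2$ through Lemma~\ref{lem:split}, and their labels penalize it. Changing one step by a constant fraction then costs $\Omega(L^{-2})$. Most of the work lies in bounding all errors uniformly in $L$. \qed

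Combining the two theorems gives the exact rates. In both corollaries, $3\le d\le m\le N/160$, $d_0=d$, and $L$ ranges over sufficiently large even integers. The constants $c,C>0$ may depend on everything except $L$.

\begin{corollary}\label{cor:rate}
Let $B\ge2$. For every dataset, $\sup_{\theta\in\Theta_L(B)}\Barr(\theta)\le CL^{-2}$. For some dataset, $\sup_{\theta\in\Theta_L(B)}\Barr(\theta)\ge cL^{-2}$, although zero loss is attained with blocks of size $O(1/L)$.
\end{corollary}

\begin{corollary}\label{cor:modes}
Any two zero-loss networks in $\Theta_L(B)$ are joined by a path with loss at most $CL^{-4}$. Conversely, there are fixed inputs and a constant $B$ such that, for each $L$, some labels admit two zero-loss networks in $\Theta_L(B)$ between which every path reaches loss $cL^{-4}$. This remains true after any permutation of the neurons of the second network.
\end{corollary}

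We add two comments on the scope of these results.

\textbf{Other scalings.} If the window is placed at the very end of the network, no assumption on the earlier blocks is needed, see Remark~\ref{rem:last}. For bounded features and readout, blocks of size at most $\tau\le1$ then give barriers $O(\tau^2)$. In particular, the scaling $\tau=L^{-1/2}$ gives $O(1/L)$. We do not prove a matching lower bound for $\tau\gg1/L$.

\textbf{Degeneracy of the data.} The dataset of Theorem~\ref{thm:lower} contains collinear points. However, the networks in $\cV_L$ are bounded on the data and Lipschitz, uniformly in $L$. Hence the valley survives any perturbation of the data by a small multiple of $L^{-2}$. At each depth, it exists for an open set of datasets.

\section{Conclusion}

For narrow ReLU ResNets with bounded total norm and contractive branches, the worst-case loss barrier is of exact order $L^{-2}$. No finite depth gives the benign landscape conjectured in \cite{hardt}, and the valleys that remain have excess loss of constant order. On the other hand, a method that tolerates a loss increase of order $L^{-2}$ is never topologically trapped in them.

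Our lower bound is a worst-case statement, and it says nothing about how often training from random initialization ends in such a valley. It also leaves out bottleneck blocks with $m<d$ and normalization layers. Our upper bound uses paths that may leave $\Theta_L(B)$. Two natural next questions are whether the paths can be kept in a class of bounded norm, and whether contractivity can be dropped.

\appendix
\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The incoming weights of an idle neuron can be changed without affecting the network, and we do so without further comment. Let $q=2dq_0$.

\paragraph{Step 1: emptying half of a window.} Since $L\ge3q$, the first $L-q_0$ blocks contain at least $\lfloor L/q\rfloor-1\ge L/(2q)$ disjoint windows of $q$ consecutive blocks. One of them has total size $\kappa\le 2Bq/L$. Index its neurons by $j$, and let $z_i$ be the feature of sample $i$ on entering it.

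A block of size $\kappa_l$ moves a point $x$ by at most $\kappa_l\norm{(x,1)}$. Hence, for \emph{any} weights of total size $\kappa$ in the window, sample $i$ stays within $\kappa\exp(\kappa)\norm{(z_i,1)}$ of $z_i$. It therefore leaves the window within $\kappa^2\exp(\kappa)\norm{(z_i,1)}$ of
\begin{equation}\label{eq:parallel}
z_i+\sum_j u_j\,\sigma(w_j^Tz_i+b_j).
\end{equation}
We have $\norm{(x_i^0,1)}\le R$. Each earlier block multiplies this norm by at most $\exp(\kappa_l)$, and each later block is $\exp(\kappa_l)$-Lipschitz. Consequently, along any path of window weights that preserves $\kappa$ and the $N$ vectors \eqref{eq:parallel}, each prediction changes by at most
\begin{equation}\label{eq:cost}
2BR\exp(B)\kappa^2\le 32\,RB^3\exp(B)(dq_0/L)^2.
\end{equation}

Multiply each $u_j$ by a factor $t_j\ge0$. Preserving $\kappa$ and \eqref{eq:parallel} amounts to $dN+1$ linear equations in $(t_j)$, which the all-ones vector solves. By Carath\'eodory's theorem for cones, there is a non-negative solution with at most $dN+1$ non-zero entries. We move to it along a segment.

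A neuron can be relocated to the position of an idle one by copying its incoming weights and transferring its outgoing weight linearly. This also preserves $\kappa$ and \eqref{eq:parallel}. As $dN+1\le dq_0m$, we can relocate all non-idle neurons to the first half of the window. Its last $dq_0$ blocks are now idle.

\paragraph{Step 2: emptying the last $q_0$ blocks.} Let $G_t$ be the composition of all blocks after the window, with the outgoing weights of the last $q_0$ blocks multiplied by $1-t$. Each of these blocks is the identity plus a contraction. By the Banach fixed point theorem, $G_t$ is bijective and $G_t^{-1}(x)$ is continuous in $(t,x)$.

Let $a_1,\dots,a_{N'}$ be the distinct features that enter the idle half of the window, and put $a_i(t)=G_t^{-1}(G_0(a_i))$. If the idle blocks are made to send $a_i$ to $a_i(t)$, the predictions stay constant.

Choose orthonormal coordinates in which any two of the $a_i$ differ in every coordinate. The configurations in which two points agree in both of their first two coordinates form a finite union of subspaces of codimension two. A polygonal path with generic vertices avoids them. Thus, we can approximate $(a_i(t))_i$ uniformly, to any accuracy, by a path $(\tilde a_i(t))_i$ that has the same starting point and avoids these subspaces.

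Divide the $dq_0$ idle blocks into $d$ groups. By Lemma~\ref{lem:bank}, group $k$ can replace the $k$-th coordinate of $a_i$ by that of $\tilde a_i(t)$. The hypothesis of the lemma holds: the points entering group $k$ are distinguished by their last coordinate if $k<d$, and by their first two coordinates if $k=d\ge3$. We thus reach a network whose last $q_0$ blocks are idle, with an arbitrarily small change of the predictions along the way.

\paragraph{Step 3: using the last blocks.} Let $\vartheta$ denote all parameters outside the last $q_0$ blocks. Let $z_i(\vartheta)$ be the features entering those blocks, and $f_\vartheta(X)$ the predictions when they are idle. Call $\vartheta$ \emph{good} if $r\ne0$ and $z_i-z_j\notin\R r$ for all $i\ne j$.

The remaining $\vartheta$ form a semialgebraic set of codimension at least two. Indeed, fix $i\neq j$. The condition $E(x_i-x_j)=0$ has codimension $d$. If the two features differ before a block, the outgoing weights of that block which merge them form an affine subspace of codimension $d$, or the empty set. If $z_i\ne z_j$, the excluded values of $r$ form a line, which has codimension $d-1$. The claim follows because a semialgebraic set whose fibers under a coordinate projection have codimension at least two has codimension at least two \cite{bcr}.

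Good parameters are therefore dense. Moreover, any two of them are joined by two segments of good parameters through a generic third point, because the cone from a good point over the excluded set has codimension at least one.

After an arbitrarily small perturbation, Steps 1 and 2 lead from $\theta$ to a good $\vartheta_0$, and from $\theta'$ to a good $\vartheta_1$. By \eqref{eq:cost}, the predictions change by less than $\delta_L$ on the way. We now apply Lemma~\ref{lem:bank} to the last $q_0$ blocks with $u=r/\norm{r}^2$, so that they add $\psi(t)$ to the predictions. For (i), keep $\vartheta_0$ fixed and take $\psi(t)=t(y-f_{\vartheta_0}(X))$. For (ii), follow a path $\vartheta_t$ of good parameters and take
\[
\psi(t)=(1-t)f_{\vartheta_0}(X)+tf_{\vartheta_1}(X)-f_{\vartheta_t}(X),
\]
which vanishes at both ends. Then traverse the path from $\theta'$ to $\vartheta_1$ backwards. In both cases, the predictions stay within $\delta_L$ of the required segment. \qed

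\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We group the blocks into $T$ \emph{steps}, each with $M$ neurons indexed by $k\in\{0,\dots,M-1\}$. If $m\ge2d$, a step is one block, so $M=m$ and $T=L$. Otherwise, a step consists of two blocks, the first holding the even indices and the second the odd ones, so $M=2m$ and $T=L/2$. In both cases, $2d\le M\le 2m$.

\paragraph{The vector field.} Write $x=(\xi,\eta)\in\R^{d-1}\times\R$, $e=(0,\dots,0,1)$ and $P=I-ee^T$. For integers $k\ge1$, let
\[
\pi_k(\xi)=\xi_1-k+\xi_2k^2+\dots+\xi_{d-1}k^{d-1}.
\]
Any $d-1$ of these functions have linearly independent gradients, because a non-zero polynomial with $d-1$ monomials has at most $d-2$ positive roots. No $d$ of them have a common zero, because $k\mapsto\pi_k(\xi)$ is a non-zero polynomial of degree at most $d-1$. Define
\begin{gather*}
\ell_0=\eta,\qquad \ell_2=\pi_2-\eta,\qquad \ell_3=-\pi_3,\qquad \ell_4=-\pi_4,\qquad \ell_k=\pi_k\quad(k=1\text{ or }5\le k<M),\\
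c_0=c_2=-7,\qquad c_1=c_3=5,\qquad c_k=4(-1)^{k+1}\quad(4\le k<M).
\end{gather*}
Let $w_k=\nabla\ell_k$, $H_k=\{\ell_k=0\}$, $\phi_k=\sigma(\ell_k)$ and $g=\sum_kc_k\phi_k=c^T\phi$. The sign of $c_k$ depends only on the parity of $k$. We call the indices $k\notin\{0,2\}$ \emph{vertical}, since they satisfy $w_k^Te=0$. Fix a set $\Gamma$ of $d$ odd indices.

The next lemma provides the points at which the kinks will be held. We call them \emph{pins}.

\begin{lemma}\label{lem:pins}
There is a set $Z\subset\bigcup_kH_k$ of at most $15M$ points such that, with $Z_k=Z\cap H_k$:
\begin{enumerate}
\item[(a)] All hyperplanes through a given pin have indices of the same parity. A pin on $H_0$ or $H_2$ lies on no other $H_k$, and $g$ vanishes at it.
\item[(b)] Each $Z_k$ affinely spans $H_k$.
\item[(c)] Let $F=\alpha+\sum_{j\ne k}t_j\phi_j$, with $\alpha$ affine, vanish on $Z_k$. If $k\in\Gamma$, then $t=0$. If $k\in\{0,2\}$, then $t$ is a multiple of $(c_j)_{j\ne k}$. In both cases, $\alpha\in\R\ell_k$.
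\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Vertical indices.} Partition the vertical indices of each parity into as few groups of size at most $d$ as possible, with $\Gamma$ as one of the groups. Pad each group to size $d$ with unused integers $k\ge M$. For a group and an element $j$ of it, let $\xi^{(j)}$ be the common zero of the other $d-1$ functions $\pi_k$ of the group. These $d$ points are the vertices of a simplex, and no further $\pi_k$ vanishes at any of them.

In particular, $\pi_2\neq0$ at each vertex, so $1,\eta,\phi_0,\phi_2$ are linearly independent on the vertical line over it. Put four pins on that line, off $H_0\cup H_2$, at which these functions remain independent. This gives (b) for vertical $k$ with at most $4(M-2+2d)\le8M$ pins. We discard those that lie on no $H_k$.

Now consider the simplex of $\Gamma$. The line through $\xi^{(i)}$ and $\xi^{(j)}$ lies in $\{\pi_k=0\}$ for $k\in\Gamma\setminus\{i,j\}$. The other $M-d$ vertical functions $\phi_k$ have kinks at distinct points of this line. Continuous piecewise affine functions with these kinks form a space of dimension at most $M$, so they are determined by their values at $M$ suitable points away from the kinks. Fix three vertices, and put such pins on each of the three lines that they span. Further, for each $j\in\Gamma$ and two different $i\in\Gamma\setminus\{j\}$, put a pin on the line from $\xi^{(j)}$ to $\xi^{(i)}$, slightly beyond $\xi^{(i)}$. All these pins get heights $\eta$ that avoid $H_0\cup H_2$, and their number is at most $3M+2d\le4M$.

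Let $k\in\Gamma$, and let $F$ vanish on $Z_k$. The four pins over a vertex in $H_k$ show that $t_0=t_2=0$ and that $\alpha$ does not depend on $\eta$. So $F$ is a function of $\xi$. One of the three lines lies in $\{\pi_k=0\}$, and $F$ vanishes on all of it. Hence $t_j=0$ for $j\notin\Gamma$. For $j\in\Gamma\setminus\{k\}$, one of the two indices $i$ chosen above differs from $k$. Then $F$ is affine on the edge $[\xi^{(j)},\xi^{(i)}]$ and vanishes at its ends. Only $\phi_j$ has a kink along this line at $\xi^{(i)}$, so the pin beyond that vertex gives $t_j=0$. Finally, $\alpha\in\R\ell_k$ by (b).

\emph{Indices $0$ and $2$.} Let $e_1$ be the first coordinate vector of $\R^{d-1}$. Consider the line $s\mapsto(se_1,0)$ in $H_0$ and the line $s\mapsto(se_1,s-2)$ in $H_2$. On both, $g$ equals
\[
g_0(s)=5\sigma(s-1)-7\sigma(s-2)+5\sigma(3-s)-4\sigma(4-s)+\sum_{k=5}^{M-1}c_k\sigma(s-k).
\]
We have $g_0(s)=-1-s$ for $s\le1$, $g_0(2)=2$, and $g_0(k)=(-1)^k$ for $3\le k\le M$. So $g_0$ has exactly one zero in the interior of each of its $M$ affine pieces. On each of the two lines, we take these zeros as pins. Near the first zero, $H_k\cap\{g=0\}$ is a flat of dimension $d-2$ transversal to the line. We add $d-2$ nearby pins that span this flat together with the first zero. This gives (a) and (b), with $2(M+d-2)\le3M$ more pins.

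Let $F$ vanish on $Z_k$, $k\in\{0,2\}$. On the first piece of the line, $F=\lambda g_0$ for some $\lambda$. On the next piece, $F-\lambda g_0$ vanishes at the left endpoint and at the pin, and hence everywhere. By induction, $F=\lambda g_0$ on the line. Comparing the jumps of the slopes gives $t_j=\lambda c_j$ for all $j\ne k$. Thus $F=\alpha+\lambda g$ on $H_k$, so $\alpha$ vanishes on $Z_k$, and (b) gives $\alpha\in\R\ell_k$.
\end{proof}

\paragraph{The inputs.} Choose $v\in\R^d$ with $w_k^Tv\ne0$ for all $k$. No pin lies on the axis $\R e$: there $\pi_k=-k\neq0$, and $g=-1$ where the axis meets $H_0$ or $H_2$. Take $v$ so short that the segments $[p-2v,p+2v]$, $p\in Z$, are disjoint, avoid this axis, and meet only the hyperplanes through $p$. Let $\cP$ consist of the points
\[
p,\ p\pm v,\ p\pm2v\quad(p\in Z),\qquad\text{and}\qquad \pm e/2,\ \pm e.
\]
These are at most $75M+4\le160m$ points. We add arbitrary points off all the $H_k$ until $|\cP|=N$. The pins are then the only points of $\cP$ that lie on some $H_k$.

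From now on, $C$ and all implied constants depend only on $d$, $M$ and $\cP$. We take $\rho>0$ sufficiently small in terms of these and of $\varepsilon$, and we set
\[
a=\rho^3,\qquad h=a/T.
\]
For $p\in\cP\setminus(H_0\cup H_2)$, let $\beta_p=\partial_\eta g(p)\in\{0,\pm7\}$. For the other points, let $\beta_p=0$. Put $\chi(p)=\beta_pg(p)$. The input indexed by $p$ is
\[
x(p)=p+g(p)\,\frac{\exp(-\beta_pa)-1}{\beta_p}\,e,
\]
where the fraction is read as $-a$ if $\beta_p=0$. This is the point that the flow of the field $ge$ carries to $p$ in time $a$. The inputs are distinct for small $\rho$.

For each pin $p$ and each sign, the inputs indexed by $p$, $p\pm v$, $p\pm2v$ are collinear and equally spaced. Indeed, $g$ is affine on $[p,p\pm2v]$, and $\beta$ takes a single value on the triple, except possibly at a pin with $g(p)=0$, where its value is irrelevant.

We view predictions and labels as functions on $\cP$, and we define two linear functionals:
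\begin{align*}
\Lambda_0(F)&=-\tfrac27\big[2F(e/2)-F(e)-2F(-e/2)+F(-e)\big],\\
\Lambda_1(F)&=\sum_{p\in Z}\epsilon_p\sum_{\pm}\big[F(p)-2F(p\pm v)+F(p\pm2v)\big].
\end{align*}
Here $\epsilon_p=\sign(c_k)$ for any $H_k$ through $p$, which is well defined by Lemma~\ref{lem:pins}(a). Both functionals vanish on affine functions. The bracket in $\Lambda_0$ is the difference between the linear extrapolations to the origin from above and from below. Each $\phi_k$ is continuous, and affine on $[0,e]$ and on $[-e,0]$. Moreover, $\chi(\eta e)=7+49\eta$ for $\eta\in\{1/2,1\}$, while $\chi(-e/2)=\chi(-e)=0$. Therefore
\begin{equation}\label{eq:probe}
\Lambda_0(\phi_k)=0\quad\text{for all }k,\qquad \Lambda_0(\chi)=-2.
\end{equation}

\paragraph{A box of normalized networks.} Call a network \emph{normalized} if:
\begin{itemize}
\item $E=I$ and $b_0=0$;
\item neuron $k$ of step $n$ has pre-activation function $\ell_k+\alpha_{n,k}$, with $\alpha_{n,k}\perp\ell_k$;
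\item the outgoing weights of the last block are multiples of $e$.
\end{itemize}
Collect the outgoing weights $u_{n,k}$ of step $n$ as the columns of a $d\times M$ matrix
\[
U_n=s_n\,ec^T+D_n,\qquad\langle D_n,ec^T\rangle=0.
\]
Let $\cK$ be the compact set of normalized networks that satisfy, for all $n$ and $k$,
\begin{equation}\label{eq:box}
|s_n-h|\le\rho h,\quad\norm{D_n}\le\rho h,\quad\norm{\alpha_{n,k}}\le\rho,\quad\norm{r-e}\le\rho,\quad|r_0|\le\rho.
\end{equation}
Its center $\theta^\circ$ is the point where all left-hand sides vanish. Its boundary $\partial\cK$ is the set where at least one inequality is tight.

Fix a network in $\cK$, and let $f(p)$ be its prediction on $x(p)$. Let $z_{n,k}(p)$ be the pre-activation of neuron $k$ in step $n$. Each block moves each sample by $O(h)$, so all features stay within $O(a)$ of $p$. Hence $z_{n,k}(p)=\ell_k(p)+O(\rho)$, and $z_{n,k}(p)$ has the sign of $\ell_k(p)$ unless $p\in Z_k$. We measure how far the kinks are from the pins by
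\[
\delta_n=\sum_k\sum_{p\in Z_k}|z_{n,k}(p)|,\qquad\cW=h\sum_{n=1}^T\delta_n=O(a\rho).
\]

\begin{lemma}\label{lem:walls}
On $\cK$, we have $\Lambda_1(f)\ge\cW$. If $\cW=0$, then $\Lambda_1(f)=0$.
\end{lemma}
\begin{proof}
Fix a pin $p$ and one of its two triples. Let $S^l\in\R^d$ be the second difference of the three features after block $l$, so that $S^0=0$. Each neuron is either active at both outer points or inactive at both. Its value at $p$ differs from the corresponding linear piece of $\sigma$ by $\sigma(-z_{n,k}(p))$ in the first case, and by $\sigma(z_{n,k}(p))$ in the second. This difference is zero unless $p\in Z_k$. Therefore
\[
S^l=(I+O(h))\,S^{l-1}+\sum_{(n,k)\text{ in block }l,\ p\in Z_k}u_{n,k}\,\sigma(\mp z_{n,k}(p)).
\]
Any product of these matrices is $I+O(a)$, and $r^T(I+O(a))u_{n,k}=h(c_k+O(\rho))$. So the second difference of $f$ on the triple equals
\[
h\sum_n\sum_{k:\,p\in Z_k}(c_k+O(\rho))\,\sigma(\mp z_{n,k}(p)).
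\]
Since $w_k^Tv\neq0$, the other triple gives the opposite sign inside $\sigma$ for each $k$. The claims follow from $\sigma(z)+\sigma(-z)=|z|$ and $\epsilon_pc_k\ge4$.
\end{proof}

Next, we show that $\cW$ controls the deviation from the family $x\mapsto x+s_ng(x)e$. Put $A_n=D_1+\dots+D_n$ and $A_0=0$, and note that $A_n^Te\perp c$. If a step has one block, let $\tilde A_n=A_{n-1}$. If it has two, let $\tilde A_n$ have the even columns of $A_n$ and the odd columns of $A_{n-1}$. Let $\Delta,Q,V$ be as in Lemma~\ref{lem:split}, and define
\[
\gamma=A_T^Te,\qquad\omega=(r-e,\ r_0,\ \Delta,\ \gamma),\qquad y^\circ(p)=e^Tp,
\]
\[
(J\omega)(p)=(r-e)^Tp+r_0+(\Delta c+\gamma)^T\phi(p).
\]
The linear map $J$ is injective on $\{\gamma\perp c\}$. Indeed, if $J\omega=0$, then Lemma~\ref{lem:pins}(c) for two indices in $\Gamma$ shows that both $\Delta c+\gamma$ and the affine part vanish.

\begin{lemma}\label{lem:track}
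On $\cK$, we have
\begin{gather}
h\sum_{n=1}^T\Big(\max_k\norm{\alpha_{n,k}}+\norm{A_{n-1}}\Big)+h\norm{PA_T}=O(\cW),\label{eq:track}\\
f-y^\circ=J\omega-\tfrac12Q\chi+O\big(\cW+\norm{\omega}^2+h\norm{\omega}+ah^2\big).\label{eq:output}
\end{gather}
\end{lemma}
\begin{proof}
\emph{A reference trajectory.} For the sample indexed by $p$, let $x_n$ now denote its feature after step $n$. Define $\bar x_0=x(p)$ and $\bar x_n=\bar x_{n-1}+s_ng(\bar x_{n-1})e$, and put $\bar\phi_n=\phi(\bar x_{n-1})$.

If $p\in Z_k$, this trajectory stays on $H_k$: either $k$ is vertical, or $g(p)=0$ and the point does not move. Moreover, $g(\bar x_n)=(1+\beta_ps_n)g(\bar x_{n-1})$ and $g(\bar x_0)=\exp(-\beta_pa)g(p)$. Hence Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:ref}
\bar x_T=p+\big(\Delta\,g(p)-\tfrac12Q\chi(p)\big)e+O(\Delta^2+ah^2).
\end{equation}

\emph{Comparing the trajectories.} Let
\[
\zeta_n=\max_{p,k}|z_{n,k}(p)-\ell_k(\bar x_{n-1})|,\qquad\cE=h\sum_{n=1}^T\big(\norm{A_{n-1}}+\zeta_n\big).
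\]
As $\norm{U_j}=O(h)$, we have $x_n-\bar x_n=\sum_{j\le n}D_j\bar\phi_j+O(\cE)$. Since $\bar\phi_{j+1}-\bar\phi_j=O(h)$, summation by parts yields
\begin{equation}\label{eq:abel}
x_n=\bar x_n+A_n\bar\phi_n+O(\cE),\qquad x_{n-1}=\bar x_{n-1}+A_{n-1}\bar\phi_n+O(\cE).
\end{equation}
Let $x_{n,k}$ be the input of the block that contains neuron $(n,k)$. Put $A_{n,k}=A_{n-1}$ for even $k$, and $A_{n,k}=\tilde A_n$ for odd $k$. Then
\begin{equation}\label{eq:pre}
z_{n,k}(p)-\ell_k(\bar x_{n-1})=\alpha_{n,k}(x_{n,k})+w_k^TA_{n,k}\bar\phi_n+O(\cE).
\end{equation}
For the first block of a step, this follows directly from \eqref{eq:abel}. For a second block, $x_{n,k}-x_{n-1}$ equals $(\tilde A_n-A_{n-1})\bar\phi_n+O(h\zeta_n)$ plus a multiple of $e$, and $w_k^Te=0$ because $k$ is odd.

\emph{Using the pins.} For $p\in Z_k$, the left-hand side of \eqref{eq:pre} is at most $\delta_n$ in absolute value, and the $k$-th entry of $\bar\phi_n$ is zero. Also, $x_{n,k}=p+O(a)$ and $\bar\phi_n=\phi(p)+O(a)$. Let $t$ be the vector $A_{n,k}^Tw_k$ with its $k$-th entry removed. We obtain
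\begin{equation}\label{eq:pinned}
\Big|\alpha_{n,k}(p)+\sum_{j\ne k}t_j\phi_j(p)\Big|\le\delta_n+C\cE+Ca\big(\norm{\alpha_{n,k}}+\norm{t}\big),\qquad p\in Z_k.
\end{equation}
Set $\delta_0=0$ and $\bar\delta_n=\delta_n+\delta_{n-1}+\cE$. We use \eqref{eq:pinned} three times. Each time, a fixed injective linear map is bounded below, and the term with the factor $a$ is absorbed.

First, let $k\in\Gamma$. By Lemma~\ref{lem:pins}(c) and $\alpha_{n,k}\perp\ell_k$, we get $\norm{\alpha_{n,k}}+\norm{t}=O(\delta_n+\cE)$. For every column index $j$, the vectors $w_k$ with $k\in\Gamma\setminus\{j\}$ span $e^\perp$. Hence $\|P\tilde A_n\|=O(\delta_n+\cE)$. Every column of $A_{n-1}$ is the corresponding column of $\tilde A_n$ or of $\tilde A_{n-1}$, where $\tilde A_0=0$. So $\norm{PA_{n-1}}=O(\bar\delta_n)$.

Second, let $k$ be any vertical index. Then $w_k=Pw_k$, so $\norm{t}=O(\bar\delta_n)$, and Lemma~\ref{lem:pins}(b) gives $\norm{\alpha_{n,k}}=O(\bar\delta_n)$.

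Third, let $k\in\{0,2\}$ and $\gamma'=A_{n-1}^Te$. Then $A_{n-1}^Tw_0=\gamma'$ and $A_{n-1}^Tw_2=-\gamma'+O(\bar\delta_n)$. Consider the map
\[
(\alpha_0,\alpha_2,\gamma')\mapsto\big((\alpha_0+\gamma'^T\phi)|_{Z_0},\ (\alpha_2-\gamma'^T\phi)|_{Z_2}\big)
\]
on the subspace $\alpha_k\perp\ell_k$, $\gamma'\perp c$. By Lemma~\ref{lem:pins}(c), an element of its kernel has $\alpha_0=\alpha_2=0$, and $\gamma'$ is proportional to $c$ both away from index $0$ and away from index $2$. The two factors agree at index $1$, so $\gamma'\in\R c$, and thus $\gamma'=0$. The map is therefore injective, and $\norm{\alpha_{n,0}}+\norm{\alpha_{n,2}}+\norm{\gamma'}=O(\bar\delta_n)$.

Inserting these bounds in \eqref{eq:pre} gives $\zeta_n=O(\bar\delta_n)$ as well. Summing over $n$ and using $hT=a$, we find
\begin{equation}\label{eq:sum}
h\sum_{n=1}^T\Big(\max_k\norm{\alpha_{n,k}}+\norm{A_{n-1}}+\|P\tilde A_n\|+\zeta_n\Big)\le C(\cW+a\cE).
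\end{equation}
The left-hand side is at least $\cE$. So, for small $a$, both sides are $O(\cW)$. The last block writes only along $e$, hence $PA_T=P\tilde A_T$. This proves \eqref{eq:track}.

\emph{The output.} The increments of $\tilde A_n$ are $O(h)$. Telescoping $\|P\tilde A_n\|^2$ and using \eqref{eq:sum} gives $\norm{PA_T}^2=O(\cW)$. By \eqref{eq:abel},
\[
f(p)=r^T\bar x_T+r_0+r^TA_T\bar\phi_T+O(\cW).
\]
By \eqref{eq:ref} and $Q=O(ah)$, we have $\bar\phi_T=\phi(p)+O(|\Delta|+h)$ and
\begin{align*}
r^T\bar x_T&=e^Tp+(r-e)^Tp+\Delta\,g(p)-\tfrac12Q\chi(p)+O\big(\norm{\omega}^2+h\norm{\omega}+ah^2\big),\\
r^TA_T\bar\phi_T&=\gamma^T\phi(p)+O\big(\norm{\omega}^2+h\norm{\omega}+\norm{\omega}\norm{PA_T}\big).
\end{align*}
As $\norm{\omega}\norm{PA_T}=O(\norm{\omega}^2+\cW)$, this proves \eqref{eq:output}.
\end{proof}

\paragraph{The labels.} By \eqref{eq:probe} and \eqref{eq:output},
\[
\Lambda_0(f-y^\circ)=Q+O\big(\cW+\norm{\omega}^2+h\norm{\omega}+ah^2\big).
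\]
Let $\Lambda=\Lambda_0+K\Lambda_1$, where $K$ exceeds the implied constant by one. Lemma~\ref{lem:walls} and the identity $Q=ah+2h\Delta+V$ give
\begin{equation}\label{eq:Lambda}
\Lambda(f-y^\circ)\ge ah+V+\cW-C\big(\norm{\omega}^2+h\norm{\omega}+ah^2\big).
\end{equation}
We identify $\Lambda$ with a non-zero vector in $\R^N$ and choose the labels
\[
y=y^\circ-a\Lambda.
\]
Neither the inputs nor the labels depend on $L$. The loss is
\[
\loss=\norm{f-y^\circ}^2+2a\,\Lambda(f-y^\circ)+a^2\norm{\Lambda}^2.
\]

\paragraph{The barrier in the box.} Since $J$ is injective and $\norm{\omega}+h=O(\rho)$, equation \eqref{eq:output} implies
\[
\norm{f-y^\circ}^2\ge C^{-1}\norm{\omega}^2-C(\cW^2+a^2h^2).
\]
Put $\loss_0=a^2\norm{\Lambda}^2+2a^2h$. Together with \eqref{eq:Lambda}, we obtain
\[
\loss-\loss_0\ge C^{-1}\norm{\omega}^2+2a(V+\cW)-C\big(\cW^2+a\norm{\omega}^2+ah\norm{\omega}+a^2h^2\big).
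\]
Here $\cW^2=O(\rho)\,a\cW$. By Young's inequality, $Cah\norm{\omega}\le\frac1{2C}\norm{\omega}^2+O(a^2h^2)$. Thus, for small $\rho$,
\begin{equation}\label{eq:growth}
\loss\ge\loss_0+a\big(\norm{\omega}^2+V+\cW\big)-Ca^2h^2\qquad\text{on }\cK.
\end{equation}
In particular, $\loss\ge a^2\norm{\Lambda}^2$ on $\cK$.

The center $\theta^\circ$ follows the reference trajectory. So there we have $\cW=0$, $\Lambda_1(f)=0$, $\omega=0$ and $Q=ah$. Then \eqref{eq:probe} and \eqref{eq:output} give
\begin{equation}\label{eq:center}
\loss(\theta^\circ)\le\loss_0+Ca^2h^2.
\end{equation}

We claim that $\norm{\omega}^2+V+\cW\ge C^{-1}\rho^2h^2$ on $\partial\cK$. We go through the constraints in \eqref{eq:box}.
\begin{itemize}
\item If $|s_n-h|=\rho h$, then $V\ge\rho^2h^2$.
\item If $\norm{r-e}=\rho$ or $|r_0|=\rho$, then $\norm{\omega}\ge\rho$.
\item If $\norm{\alpha_{n,k}}=\rho$, then $\cW\ge C^{-1}\rho h$ by \eqref{eq:track}.
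\item If $\norm{D_n}=\rho h$, then $\norm{A_j}\ge\rho h/2$ for some $j\in\{n-1,n\}$. If $j<T$, or if $\norm{PA_T}\ge\rho h/4$, then $\cW\ge C^{-1}\rho h^2$ by \eqref{eq:track}. Otherwise, $\norm{\omega}\ge\norm{\gamma}\ge\rho h/4$.
\end{itemize}
Combining the claim with \eqref{eq:growth}, \eqref{eq:center} and $a=\rho^3$, we get
\begin{equation}\label{eq:gap}
\loss-\loss(\theta^\circ)\ge a\rho^2h^2\,(C^{-1}-C\rho)\qquad\text{on }\partial\cK.
\end{equation}
We now fix $\rho$ so that the last factor is positive. Since $h\ge a/L$, the right-hand side is at least $c_*L^{-2}$ for some $c_*\in(0,a^2\norm{\Lambda}^2]$ that does not depend on $L$.

Let $\theta_L^*$ minimize $\loss$ over $\cK$. By \eqref{eq:gap}, it is not in $\partial\cK$. Its blocks have size $O(a/L)$, so (i) holds for small $\rho$.

\paragraph{From the box to the full parameter space.} Take a general $\theta$ with $E$ invertible, and change the stream coordinates by $x\mapsto E^{-1}(x-b_0)$. The embedding becomes the identity, and the readout vector becomes $\hat r=E^Tr$. A neuron $(n,k)$ with weights $(u,w,b)$ gets the pre-activation function $\hat\ell(x)=w^T(Ex+b_0)+b$ and the outgoing weight $E^{-1}u$. Let $\mu_{n,k}=\langle\hat\ell,\ell_k\rangle/\norm{\ell_k}^2$, which is a polynomial in $\theta$.

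Let $\mathcal O$ be the open set on which $E$ is invertible, all $\mu_{n,k}$ are positive, and $\hat r^Te>0$. On $\mathcal O$, divide each $\hat\ell$ by $\mu_{n,k}$ and multiply the outgoing weight by $\mu_{n,k}$. Then replace each outgoing weight $\hat u$ of the last block by $(\hat r^T\hat u/\hat r^Te)\,e$. This defines a continuous map $\nu$ from $\mathcal O$ to the normalized networks. It fixes $\cK$ pointwise and satisfies $f_{\nu(\theta)}=f_\theta$. We set $\cV_L=\nu^{-1}(\cK)$.

On $\cV_L$, every neuron satisfies
\begin{equation}\label{eq:alive}
\mu_{n,k}\,|r^Tu|=h\,|c_k+O(\rho)|\ge h,
\end{equation}
which proves (iv). To see that $\cV_L$ is closed, let $\theta$ be a limit of points of $\cV_L$. Then $\hat r^Te\ge1-\rho$ at $\theta$, and \eqref{eq:alive} gives $\mu_{n,k}>0$. For each $k$, the vector $E^Tw/\mu_{1,k}$ of neuron $(1,k)$ is within $\rho$ of $w_k$. Since the $w_k$ span $\R^d$, so do these vectors for small $\rho$, and hence $E$ is invertible. Thus $\theta\in\mathcal O$, and $\nu(\theta)\in\cK$ by continuity.

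Finally, $\nu^{-1}(\cK\setminus\partial\cK)$ is open. So $\theta_L^*$ is an interior point of $\cV_L$, and $\nu$ maps the boundary of $\cV_L$ into $\partial\cK$. As $\nu$ preserves the loss, (ii) and (iii) follow from the bounds on $\cK$. \qed

\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:modes}}

Along the path of Theorem~\ref{thm:upper}(i), we have $\sqrt{\loss}\le\sqrt{\loss(\theta)}+\sqrt N\delta_L$. The loss is bounded on $\Theta_L(B)$ uniformly in $L$, so $\Barr(\theta)=O(L^{-2})$. Between two zero-loss networks, part (ii) gives $\loss\le N\delta_L^2=O(L^{-4})$. This proves both upper bounds.

Next, we construct interpolators with small blocks. Take $E=I$, $b_0=0$, $r_0=0$, and a unit vector $r$ that is parallel to no $x_i-x_j$. As in the proof of Lemma~\ref{lem:bank}, $N$ fixed neurons that write along $r$ and read only $r^\perp$ fit any labels, with coefficients that depend affinely on the labels. They occupy at most $q_0$ blocks. Repeat these blocks $\lfloor(L-1)/q_0\rfloor$ times, divide the outgoing weights by that number, and leave the other blocks idle. The contributions add up exactly. For labels in a bounded set, this gives a zero-loss network $\theta'$ with blocks of size $O(1/L)$ and at least one idle block.

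Now take the dataset of Theorem~\ref{thm:lower}. By (ii) of that theorem, a path from $\theta_L^*$ to zero loss must cross the boundary of $\cV_L$. By (iii), $\Barr(\theta_L^*)\ge c_*L^{-2}$. This proves Corollary~\ref{cor:rate}.

For Corollary~\ref{cor:modes}, keep the inputs and use the labels $y'=f_{\theta_L^*}(X)$, which are bounded uniformly in $L$. Both $\theta_L^*$ and the network $\theta'$ built above for $y'$ have zero loss, and they lie in $\Theta_L(B)$ for a fixed $B$. After any permutation of its neurons, $\theta'$ still has an idle neuron, so it lies outside $\cV_L$ by (iv). Any connecting path thus contains a boundary point $\theta$ of $\cV_L$. There, (iii) reads
\[
\norm{f_\theta(X)-y}^2\ge\norm{y'-y}^2+c_*L^{-2}.
\]
Since $\norm{y'-y}$ is bounded, the triangle inequality gives $\norm{f_\theta(X)-y'}=\Omega(L^{-2})$. Squaring concludes the proof. \qed

\begin{remark}\label{rem:last}
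For an arbitrary $\theta$, Step 1 of Appendix~\ref{app:upper} can be applied to the last $q=2dq_0$ blocks. If their total size is $\kappa$, it changes the predictions by at most $2\norm{r}\max_i\|(x_i^{L-q},1)\|\,\kappa^2\exp(\kappa)$, and it leaves the last $q_0$ blocks idle. Step 2 is then unnecessary, and Step 3 makes no assumption on the other blocks. Hence Theorem~\ref{thm:upper}(i) holds for $\theta$ with $\delta_L$ replaced by any number larger than this quantity.
\end{remark}

\end{document}
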